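# Short proofs of the characterization and existence of mixed equilibria in multiclass routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrimali (2007) described the time-dependent mixed Nash–Wardrop equilibrium with elastic demands by a quasi-variational inequality and stated an existence theorem. We give short proofs of both results, for Carathéodory data of linear growth and square-integrable capacities. The characterization follows from one exchange of flow between two paths, with explicit multipliers and no Lagrangian duality. One complementarity condition must be corrected, since the printed version makes the equivalence false. Existence is proved when the constraint map has nonempty values and preserves its closed, convex, bounded domain, and the demand is convex and weakly upper semicontinuous. The first two conditions are tacit in the original and cannot be dropped. The original Lipschitz condition on the demand, and the convexity and weak semicontinuity conditions on the path and marginal costs, are not needed.

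**Keywords:** Nash equilibrium, Wardrop equilibrium, routing, quasi-variational inequality, decomposable set

## 1 Introduction

A congested network often carries large operators, who account for their own effect on costs, together with small users, who take costs as given. The resulting mixed equilibrium was studied by Harker [9] and by Boulogne et al. [3]. Scrimali [13] added time dependence, capacities and demands that depend on the equilibrium flow. This leads to the problem

$$\text{find } x^*\in K(x^*):\qquad \int_0^T\langle F(t,x^*(t)),\,y(t)-x^*(t)\rangle\,dt\ge 0\quad\forall y\in K(x^*). \tag{1}$$

The two main results of [13] are the equivalence of (1) with the equilibrium conditions (Theorem 4 there) and the solvability of (1) (Theorem 6 there). A related journal article is [14]; all our comparisons are with the text of [13].

This paper contributes the following.

1. We prove the equivalence with a single test flow, which serves both kinds of users. The multipliers, obtained in [13] from infinite-dimensional Lagrangian theory, are given by formulas.

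2. We prove existence by applying Kakutani's theorem at each instant. This avoids Tan's theorem on quasi-variational inequalities [15], the lower semicontinuity of $K$, and any weak continuity of $F$.

3. We make two necessary repairs. Condition (4) of [13] is replaced by the usual complementarity condition. The hypothesis that $K$ maps its domain $E$ to nonempty subsets of $E$, which [13] needs in order to invoke [15], is made explicit. Without these repairs the two printed theorems are false (Section 5).

The exchange argument and the threshold cost in Lemma 1 are classical for Wardrop users; see Daniele, Maugeri and Oettli [4]. Aussel and Cotrina [2] proved existence of time-dependent Wardrop equilibria, including elastic ones, for quasimonotone costs. We assume no monotonicity.

Combining a fixed point at each instant with a measurable selection is standard in random fixed point theory; see [12, Appendix B], and [5] for a version without selections. The description of a decomposable set by pointwise constraints is due to Hiai and Umegaki [10]. This method does not work on arbitrary closed, convex, bounded sets [11, 12]. The step we add is the construction, inside $E$, of an invariant set on which it does work.

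Section 2 recalls the model. Sections 3 and 4 prove the characterization and the existence theorem. Section 5 gives three examples, and Section 6 concludes.

## 2 Mixed network equilibrium

The classes of users are the group (Nash) users $i\in\mathcal N$ and the classes of individual (Wardrop) users $i\in\mathcal W$. A *commodity* is a class together with one of its origin–destination pairs. There are $m$ commodities, and commodity $r$ has a finite nonempty set of paths $\mathcal P_r$. Paths of different commodities are counted separately, so the sets $\mathcal P_r$ partition $\{1,\dots,\ell\}$. We write $p\sim q$ when $p$ and $q$ belong to the same commodity, and we put $(Ax)_r=\sum_{p\in\mathcal P_r}x_p$. Inequalities between vectors are componentwise.

Flows lie in $L^2=L^2(0,T;\mathbb R^\ell)$. Given capacities $0\le\bar x\in L^2$ and a demand function $\delta:[0,T]\times\mathbb R^\ell\to\mathbb R^m$, set

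$$B=\{y\in L^2:\ 0\le y\le\bar x\ \text{a.e.}\},\qquad K(x)=\{y\in B:\ Ay(t)=\delta(t,x(t))\ \text{a.e.}\}.$$

A group user $i$ has a cost $J^i(t,x)$, and on each of its paths we put $F_p=\Psi_p=\partial J^i/\partial x_p$. On a path of a Wardrop class, $F_p=C_p$ is the path cost.

The following standing assumption collects conditions a), c) and d) of [13].

**(A)** The maps $F$ and $\delta$ are Carathéodory, that is, measurable in $t$ and continuous in $x$ for a.e. $t$. Their norms are at most $\gamma(t)+\eta(t)\|x\|$, for some $\gamma\in L^2(0,T)$ and $\eta\in L^\infty(0,T)$.

In particular, $F(\cdot,x(\cdot))$ and $\delta(\cdot,x(\cdot))$ are square-integrable for every $x\in L^2$.

**Definition 1.** A flow $x^*\in K(x^*)$ is a *mixed equilibrium* if the following conditions hold a.e., all costs being evaluated at $(t,x^*(t))$.

For each commodity $r$ of a group user there are functions $\beta_r$ and $\alpha_p\ge0$ ($p\in\mathcal P_r$) in $L^2(0,T)$ such that

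$$\Psi_p+\alpha_p-\beta_r\ \begin{cases}\ge0&\text{if }x_p^*<\bar x_p,\\ \le 0&\text{if }x_p^*>0,\end{cases} \tag{2}$$

$$\alpha_p\,(\bar x_p-x_p^*)=0. \tag{3}$$

For paths $p\sim q$ of a Wardrop class,

$$C_p<C_q\ \Longrightarrow\ x_p^*=\bar x_p\ \text{ or }\ x_q^*=0. \tag{4}$$

**Remark 1.** Where $\bar x_p>0$, condition (2) is the three-case condition (3) of [13]. Where $\bar x_p=0$, it imposes nothing. In place of our (3), Definition 1 of [13] prints

$$(\Psi_p-\beta_r)(\bar x_p-x^*_p)=0. \tag{3'}$$

This forces all unsaturated paths of a commodity, even the unused ones, to have the same marginal cost, which may be impossible (Example 1). Our condition (3) is the one that appears in the proofs of [13], as equation (7).

## 3 The quasi-variational inequality formulation

We begin with fixed costs and fixed demands.

**Lemma 1.** *Let $g\in L^2$, $d\in L^2(0,T;\mathbb R^m)$, $Q=\{y\in B: Ay=d\}$ and $x\in Q$. The following are equivalent.*

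*(i) $\int_0^T\langle g,y-x\rangle\,dt\ge0$ for all $y\in Q$.*

*(ii) A.e., for all $p\sim q$: if $g_p<g_q$, then $x_p=\bar x_p$ or $x_q=0$.*

*(iii) There are $\beta_r\in L^2(0,T)$ such that a.e., for all $r$ and $p\in\mathcal P_r$: $g_p\ge\beta_r$ if $x_p<\bar x_p$, and $g_p\le\beta_r$ if $x_p>0$.*

**Proof.** (i)⇒(ii). Given $p\sim q$, move the amount

$$\varepsilon=\mathbf 1_{\{g_p<g_q\}}\min(\bar x_p-x_p,\ x_q)$$

from path $q$ to path $p$. The new flow is in $Q$, so $\int_0^T\varepsilon\,(g_p-g_q)\,dt\ge0$. The integrand is nonpositive, and it is negative exactly where (ii) fails for $p,q$. Hence (ii) holds a.e.

(ii)⇒(iii). Put

$$\beta_r(t)=\max\{g_q(t):\ q\in\mathcal P_r,\ x_q(t)>0\}, \tag{5}$$

or $\beta_r(t)=\min_{p\in\mathcal P_r}g_p(t)$ if no path of $r$ is used at time $t$. This function is measurable, and $|\beta_r|\le\|g\|$. Used paths cost at most $\beta_r$ by definition. Unsaturated paths cost at least $\beta_r$ by (ii).

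(iii)⇒(i). For $y\in Q$ and $p\in\mathcal P_r$ we have $(g_p-\beta_r)(y_p-x_p)\ge0$ a.e. Sum over all paths and integrate. The terms containing $\beta_r$ cancel because $Ay=Ax$. ∎

**Theorem 1.** *Assume (A). A flow $x^*\in K(x^*)$ is a mixed equilibrium if and only if it solves (1).*

**Proof.** Apply Lemma 1 with $g=F(\cdot,x^*)$ and $Q=K(x^*)$, so that (i) is (1).

If $x^*$ solves (1), then (ii) gives (4). For the group users, take $\beta_r$ from (iii) and put $\alpha_p=(\beta_r-\Psi_p)^+$. Then $\Psi_p+\alpha_p-\beta_r=(\Psi_p-\beta_r)^+$, and (iii) gives (2) and (3).

Conversely, (2), (3) and $\alpha_p\ge0$ give (iii) for the commodities of group users. The lemma, applied to these commodities alone, gives (ii) for them. For the other commodities, (ii) is (4). Hence (i) holds. ∎

**Remark 2.** Conditions (2), (3′) and $\alpha_p\ge 0$ also imply (iii). So the true half of the printed theorem, that an equilibrium in the printed sense solves (1), follows as well.

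**Remark 3.** Suppose, as in condition b) of [13], that $J^i$ is measurable in $t$, convex and $C^1$ in $x$, and integrable along $L^2$ flows. The set $K(x^*)$ is a product with one factor for each class. The flow $x^{*i}$ minimizes $\int_0^TJ^i(t,x^{*-i},x^i)\,dt$ over its factor exactly when (i) holds for the commodities of $i$. One direction is the gradient inequality. The other follows by differentiating along segments, which (A) permits under the integral sign. Thus (2) and (3) express precisely the optimality of each group user.

## 4 An existence result

We use two classical theorems.

**Theorem 2** (Kakutani–Fan–Glicksberg [6, 8]). *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. A multifunction from $X$ to $X$ with closed graph and nonempty convex values has a fixed point.*

**Theorem 3** (Filippov; see [1, Section 8.2]). *Let $h:[0,T]\times\mathbb R^\ell\to\mathbb R$ be Carathéodory, and suppose that $h(t,\cdot)$ has a zero for a.e. $t$. Then $h(t,x(t))=0$ a.e. for some Lebesgue measurable function $x$.*

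For a measurable set $\Omega\subset[0,T]$, let $[x,x']_\Omega$ be the function equal to $x$ on $\Omega$ and to $x'$ elsewhere. A set $D\subset L^2$ is *decomposable* if $[x,x']_\Omega\in D$ for all $x,x'\in D$ and all such $\Omega$. On a decomposable set the problem can be solved one instant at a time.

**Lemma 2.** *Assume (A). Let $D\subset B$ be nonempty, convex and decomposable, with $\emptyset\ne K(x)\subset D$ for all $x\in D$. Then (1) has a solution in the $L^2$-closure of $D$.*

**Proof.** Let $(u^k)$ be a dense sequence in $D$, and let $\Gamma(t)$ be the closure of $\{u^k(t):k\ge1\}$. For a.e. $t$ this is a compact subset of the box $[0,\bar x(t)]$. Each $y\in D$ is an a.e. limit of terms of the sequence, so $y(t)\in\Gamma(t)$ a.e. Applying this to the midpoints $(u^j+u^k)/2$ shows that $\Gamma(t)$ is convex for a.e. $t$.

Define

$$\rho(t,z,v)=\|Av-\delta(t,z)\|+\sum_{p\sim q}\big(F_q(t,z)-F_p(t,z)\big)^+\,(\bar x_p(t)-v_p)\,v_q .$$

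By Lemma 1 with constant data, the zeros of $\rho(t,z,\cdot)$ in the box are the minimizers of $\langle F(t,z),\cdot\rangle$ over the points $v$ of the box with $Av=\delta(t,z)$. Hence, for a.e. $t$, the multifunction

$$S_t(z)=\{v\in\Gamma(t):\ \rho(t,z,v)=0\},\qquad z\in\Gamma(t),$$

has convex values. Its graph is compact, because $\rho(t,\cdot,\cdot)$ is continuous.

To see that its values are nonempty, let $y^k$ minimize $y\mapsto\int_0^T\langle F(t,u^k),y\rangle\,dt$ on the nonempty weakly compact set $K(u^k)\subset D$. By Lemma 1, for a.e. $t$ we have $y^k(t)\in S_t(u^k(t))$ for all $k$. So the compact set $\{z:S_t(z)\ne\emptyset\}$ contains every $u^k(t)$, and therefore equals $\Gamma(t)$.

By Theorem 2, $S_t$ has a fixed point for a.e. $t$. Apply Theorem 3 to

$$h(t,z)=\inf_k\|z-u^k(t)\|+|\rho(t,z,z)|.$$

We obtain a measurable $x^*$ with $x^*(t)\in\Gamma(t)$ and $\rho(t,x^*(t),x^*(t))=0$ a.e. Thus $x^*\in K(x^*)$, and condition (ii) of Lemma 1 holds with $g=F(\cdot,x^*)$. So $x^*$ solves (1).

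Finally, at each $t$ choose the first of $u^1(t),\dots,u^k(t)$ that is nearest to $x^*(t)$. The resulting function lies in $D$, by decomposability. As $k\to\infty$ it tends to $x^*$ a.e., and hence in $L^2$, since it is dominated by $\bar x$. ∎

The usual situation, in which the capacities can carry any demand that may arise, is now immediate.

**Corollary 1.** *Assume (A), and suppose that for a.e. $t$ we have $0\le\delta(t,z)\le A\bar x(t)$ whenever $0\le z\le\bar x(t)$. Then a mixed equilibrium exists.*

**Proof.** For $x\in B$, splitting each demand in proportion to the capacities gives an element of $K(x)$. Apply Lemma 2 with $D=B$, and then Theorem 1. ∎

In [13] the solution is sought in a given nonempty, closed, convex, bounded set $E\subset L^2$, which need not be decomposable. The tacit hypothesis there is

**(H)** $\emptyset\neq K(x)\subset E$ for every $x\in E$.

Theorem 6 of [13] also assumes a Lipschitz condition e) on $\delta$, and a condition f) that $\Psi$, $C$ and $\delta$ are convex and weakly upper semicontinuous on $E$. We keep only the part of f) that concerns $\delta$, in the sense in which the proof in [13] uses it.

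**(F)** Each $\delta_r(t,\cdot)$ is convex for a.e. $t$. For every $0\le\varphi\in L^2(0,T)$, the functional $x\mapsto\int_0^T\varphi(t)\,\delta_r(t,x(t))\,dt$ is weakly upper semicontinuous on $E\cap B$.

If the semicontinuity in f) is instead read pointwise a.e. along weakly convergent sequences, then (F) follows from it by Fatou's lemma.

**Theorem 4.** *Assume (A) and (H). Problem (1) has a solution in $E$ if and only if some $x^0\in E$ satisfies $x^0\in K(x^0)$. Such an $x^0$ exists under (F). In particular, under (A), (H) and (F), the set $E$ contains a mixed equilibrium.*

**Proof.** Assume (F). The functionals in (F) are convex and, by (A), strongly continuous. So they are weakly lower semicontinuous, and hence weakly continuous on $E\cap B$. Writing a general $\varphi$ as $\varphi^+-\varphi^-$, we see that $x\mapsto\delta(\cdot,x)$ is weakly continuous there. Thus $K$ has weakly closed graph on the nonempty, convex, weakly compact set $E\cap B$. By (H) and Theorem 2, it has a fixed point $x^0$.

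Now let $x^0\in E$ be any fixed point of $K$, and put

$$D_0=\{x^0\},\qquad D_{k+1}=\operatorname{conv}\bigcup_{x\in D_k}K(x),\qquad D=\bigcup_kD_k .$$

By (H), these sets lie in $E\cap B$. Since $D_0\subset D_1$, the sequence increases. Each $D_k$ is decomposable, by induction, because

- if $y\in K(x)$ and $y'\in K(x')$, then $[y,y']_\Omega\in K([x,x']_\Omega)$;
- for convex combinations, $\big[\sum_a\lambda_ay^a,\sum_b\mu_by'^b\big]_\Omega=\sum_{a,b}\lambda_a\mu_b\,[y^a,y'^b]_\Omega$.

So $D$ is convex and decomposable, and $\emptyset\ne K(x)\subset D$ for all $x\in D$. Lemma 2 gives a solution of (1) in the closure of $D$, which lies in $E$.

Conversely, every solution of (1) is a fixed point of $K$. The last assertion follows from Theorem 1. ∎

## 5 Numerical examples

Throughout this section $T=1$.

**Example 1 (condition (3′) must be changed).** Take one group user with two paths, and let

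$$\bar x=(2,2),\qquad \delta=1,\qquad J(x)=x_1^2+(x_2+2)^2,\qquad E=B.$$

All the hypotheses a)–f) of [13] hold, and so does (H). Every feasible flow leaves both paths unsaturated and satisfies

$$\Psi_1=2x_1\le2<4\le2x_2+4=\Psi_2 .$$

By Lemma 1, the unique solution of (1) is $x^*=(1,0)$. It satisfies (2) and (3) with $\beta=2$ and $\alpha=0$. Condition (3′) would require $\Psi_1=\beta=\Psi_2$, which no feasible flow satisfies.

If the demand is replaced by $\delta(t,x)=2/(1+\sqrt{|x_1|})$, which is neither Lipschitz nor convex, then Corollary 1 still applies. The flow $(1,0)$ remains an equilibrium.

**Example 2 (neither half of (H) can be dropped).** Take one path with constant cost, $\bar x=1$ and $\delta(t,x)=x+1$. Conditions a)–f) hold, but no flow satisfies $x\in K(x)$. For $E=\{0\}$, the set $K(0)=\{1\}$ is nonempty but is not contained in $E$. For $E=B$, all values of $K$ lie in $E$, but some are empty.

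**Example 3 (weak continuity alone is not enough).** The existence proof in [13] ends by applying an abstract theorem to a weakly continuous operator on a weakly compact set. These two properties do not suffice, even for a constant constraint set; compare [7].

On the closed unit ball of $L^2(0,1)$, take the weakly continuous affine operator $F(t,x)=-tx-(1-t)/2$. A solution of the variational inequality would satisfy $F(\cdot,x)=-\lambda x$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|x\|_{L^2}=1$. Hence

$$x(t)=\frac{1-t}{2(\lambda-t)}.$$

For $\lambda<1$ this function is not square-integrable. For $\lambda\ge1$ its norm is at most $1/2$, which forces $\lambda=0$. So there is no solution. An existence proof must therefore use the pointwise form of the constraints, or some other additional structure.

## 6 Conclusions

With the complementarity condition corrected, the characterization of mixed equilibria reduces to one exchange of flow, and the multipliers are read off from the threshold (5). The same lemma makes the instantaneous best-response map closed, which is what Kakutani's theorem requires.

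Under (A) and (H), an equilibrium exists in $E$ as soon as one flow in $E$ meets the demand that it generates. The weak continuity of the demand serves only to produce such a flow. It is unnecessary when the capacities can carry every demand, as in Corollary 1.
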